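# All-or-Nothing Phase Retrieval Using Unitary 2-Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a unitary matrix $U\in\mathbb C^{d\times d}$ from $m$ measurements $|\mathrm{tr}(C_i^\dagger U)|^2$, where the $C_i$ are sampled from a unitary 2-design. These are the gate fidelities that are estimated in randomized benchmarking.

We determine the exact number of measurements needed for a Haar-random $U$, and we show that the transition is all or nothing. If $m\le d^2$ and there is any fixed amount of Gaussian noise, however small, then every estimate of $U$ has vanishing fidelity. If $m\ge(1+\delta)d^2$, then $U$ is determined exactly, and stably under adversarial noise. Both statements hold for every unitary 2-design.

We also compute the optimal mean-square error at every noise level. It is the same for every 2-design, including the Clifford group, as for Haar-random measurements. These results are information-theoretic, and our decoder is not known to be efficient.

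## I. Introduction

### A. Phase Retrieval and Gate Fidelities

In phase retrieval, one learns a vector from the magnitudes of its inner products with known vectors. Kimmel and Liu [1] introduced a matrix version of this problem. The signal is a unitary matrix $U\in\mathbb C^{d\times d}$, and one observes
$$y_i=|\mathrm{tr}(C_i^\dagger U)|^2+\varepsilon_i,\qquad i=1,\dots,m,\tag{1.1}$$
where the $C_i$ are known unitaries and $\varepsilon_i$ is noise. The global phase of $U$ is invisible, so the goal is to recover the Jamiołkowski state $J(U)=\mathrm{vec}(U)\mathrm{vec}(U)^\dagger/d$.

We take the $C_i$ to be independent samples from a *unitary 2-design*. This is any distribution for which $\mathbb E[C^{\otimes2}\otimes(C^\dagger)^{\otimes2}]$ equals its value under Haar measure. The main example is the Clifford group, for which (1.1) can be measured by randomized benchmarking [3].

Kimmel and Liu showed that, for 2-designs of moderate cardinality, the convex program PhaseLift recovers almost all $U$ up to a constant error from $O(d^2\,\mathrm{polylog}\,d)$ measurements. In their simulations, about $4.8d^2$ measurements sufficed, for both Clifford and Haar sampling. Roth et al. [2] then proved that $O(d^2\log d)$ multi-qubit Clifford measurements recover every $U$, using the fourth moments of the Clifford group. For vectors, bounds of nearly optimal or optimal order are known for 4-designs and 3-designs [5–7], while 2-designs can fail on particular signals [4].

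A unitary has $d^2-1$ observable parameters. How close to this number can one get using only a 2-design? And how much can be learned from fewer measurements?

### B. An All-or-Nothing Transition

Our main result answers both questions. All limits are taken as $d\to\infty$ along an arbitrary sequence of 2-designs, so they are uniform in the choice of design.

**Theorem 1.1.** *Let $U$ be Haar-random, and let $C_1,\dots,C_m$ be sampled independently from any unitary 2-design.*

*(a) (Nothing.) Fix any $\sigma>0$, and let the $\varepsilon_i$ be independent $N(0,\sigma^2)$ variables. If $m\le d^2$, then every unitary estimate $\hat U$ computed from $(C_i,y_i)_{i\le m}$ satisfies*
$$\mathbb E\,\frac{|\mathrm{tr}(\hat U^\dagger U)|^2}{d^2}\to0 .$$

*(b) (All.) For every $\delta>0$ there is a $c(\delta)>0$ with the following property. If $m\ge(1+\delta)d^2$, then with probability $1-o(1)$, every unitary $V$ satisfies*
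$$\frac1m\sum_{i=1}^m\Big||\mathrm{tr}(C_i^\dagger V)|^2-|\mathrm{tr}(C_i^\dagger U)|^2\Big|\ \ge\ c(\delta)\,\|J(V)-J(U)\|_F.\tag{1.2}$$
*On this event, for every noise vector $\varepsilon$, any unitary $\hat U$ that minimizes $\sum_i\big|y_i-|\mathrm{tr}(C_i^\dagger\hat U)|^2\big|$ obeys*
$$\|J(\hat U)-J(U)\|_F\le\frac{2\|\varepsilon\|_1}{c(\delta)\,m}.\tag{1.3}$$

In particular, let $\sigma$ tend to zero slowly enough with $d$. Then the best achievable fidelity converges to a step function of $m/d^2$, which equals 0 up to the point 1, and equals 1 beyond it.

Part (a) is much stronger than parameter counting, which only rules out exact recovery. Vectors behave differently. With Gaussian measurements in $\mathbb C^n$, partial recovery begins at $n$ measurements [8], and full recovery at $2n$ [9]. An all-or-nothing transition is known for vectors when the sensing matrix is a Haar-random isometry [9, 10]. Maillard et al. [9] raised the question of how such transitions depend on the prior. In Theorem 1.1 the measurements are independent, and the transition is caused by the unitarity of the signal.

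### C. The Optimal Error at Every Noise Level

We deduce part (a) from an exact formula, which involves two functions on $[0,1]$.

The first describes one measurement. Let $G_t$ be a complex Brownian motion with $\mathbb E|G_t|^2=t$. Let $Y=|G_1|^2+\sigma\omega$, where $\omega\sim N(0,1)$ is independent. Define the mutual information
$$H(q)=I(G_q;Y).$$

The second describes the unitary group. Let $\Gamma$ be a $d\times d$ matrix of independent complex Gaussians with variance $1/d$. Let $\mu_\lambda$ be the limiting distribution of the squared singular values of $\sqrt\lambda\,I+\Gamma$ [22]. Define
$$\phi(\lambda)=\lambda-\tfrac12-\iint\ln|s-t|\,\mu_\lambda(\mathrm ds)\mu_\lambda(\mathrm dt),\qquad \Lambda(q)=\sup_{\lambda\ge0}\,[\lambda q-\phi(\lambda)].$$

**Theorem 1.2.** *Let $U$, $C_i$ and $\varepsilon_i$ be as in Theorem 1.1(a), and suppose that $m/d^2\to\alpha\in(0,\infty)$. Write $\mathcal D=(C_i,y_i)_{i\le m}$. Then*
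$$\frac1{d^2}I(U;\mathcal D)\ \to\ \alpha H(1)-\max_{q\in[0,1]}\,[\alpha H(q)-\Lambda(q)].\tag{1.4}$$
*The maximizer $q_*$ is unique for all but countably many $\alpha$. Whenever it is unique,*
$$\mathbb E\big\|J(U)-\mathbb E[J(U)\mid\mathcal D]\big\|_F^2\ \to\ 1-q_*^2.\tag{1.5}$$

The transition occurs at $\alpha=1$ because a single elementary function separates $H$ from $\Lambda$.

**Proposition 1.3.** *For every $\sigma>0$ and $q\in(0,1]$,*
$$H(q)\ <\ -\tfrac12\ln(1-q^2)\ \le\ \Lambda(q).$$

We prove the right-hand inequality using the Schwinger–Dyson equation for a unitary matrix in an external field [17]. The left-hand inequality reduces to a comparison of Bessel series.

Formulas of the type (1.4) were proved by Barbier et al. [11] for signals and measurements with independent entries. Xu et al. [12] extended them to real, rotationally invariant matrix signals whose singular values have a density. They assume a central limit theorem for $\mathrm{tr}(C^\dagger X)$ that holds for *all* $X$ of bounded operator norm. This fails for 2-designs: for a Clifford matrix $C$, the number $|\mathrm{tr}\,C|^2$ is always zero or a power of two.

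### D. Non-Spikiness

Like Kimmel and Liu, we use a non-spikiness property of the signal in place of higher moments. Their condition bounds the size of $\mathrm{tr}(C^\dagger U)$. To find a sharp threshold, we need the joint distribution of $\mathrm{tr}(C^\dagger U)$ and $\mathrm{tr}(C^\dagger V)$, even when $V$ depends on $U$.

For a single random direction, a central limit theorem is known under the variance bound that a 2-design satisfies [14]. We show that all departures from Gaussian behavior are detected by a set of only $e^{o(d^2)}$ directions. We call a signal non-spiky if it is nearly orthogonal to them. The proof adapts a Gaussian shift argument from Latała's work on Gaussian chaos [15].

### E. Application to Quantum Process Tomography

For a gate about which nothing is known in advance, Theorem 1.1 says that one benchmarking setting per parameter is asymptotically necessary and sufficient. Theorem 1.2 says that the optimal error cannot be improved by sampling from a design of higher order. We discuss this in Section VII.

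### F. Outlook

Three questions remain open. First, the decoder in Theorem 1.1(b) solves a nonconvex problem. How close to $d^2$ can a polynomial-time algorithm get? Second, part (a) requires positive noise, as in [8]. Does it also hold for infinitely precise data when $m\le(1-\delta)d^2$? Third, our arguments are asymptotic, and they do not determine the width of the transition.

## II. Outline of the Paper

Section III develops the non-spikiness condition. Section IV proves Theorem 1.1(b), and Section V proves Theorem 1.2. Section VI proves Proposition 1.3 and Theorem 1.1(a). Section VII returns to tomography.

### A. Notation

We write $A^\dagger$, $A^T$ and $A^*$ for the adjoint, transpose and complex conjugate. Set $D=d^2$ and $N=2D$. On $\mathbb C^D$ we use $\langle u,v\rangle=u^\dagger v$. We identify $\mathbb C^D$ with $\mathbb R^N$, with inner product $u\cdot v=\mathrm{Re}\langle u,v\rangle$.

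Let $C$ be sampled from the design, and let $e^{i\vartheta}$ be an independent uniform phase. Define
$$x=\mathrm{vec}(U)/\sqrt d,\qquad a=e^{i\vartheta}\sqrt d\,\mathrm{vec}(C),\qquad b=\sqrt2\,a\in\mathbb R^N .$$
Then $\|x\|=1$, $J(U)=xx^\dagger$ and $|\langle a,x\rangle|=|\mathrm{tr}(C^\dagger U)|$. The phase does not affect the measurements. The letter $K$ denotes constants that do not depend on $d$ or on the design, and that may change from line to line.

### B. Standard tools

Haar measure on the unitary group satisfies a logarithmic Sobolev inequality with constant $O(1/d)$ [18]. Hence, for smooth $f$ and all $u\in\mathbb C^D$,
$$\mathrm{Var}\,f(x)\le\frac KD\,\mathbb E\|\nabla f(x)\|^2,\qquad \mathbb E\,e^{u\cdot x}\le e^{K\|u\|^2/D}.\tag{2.1}$$
In particular, each moment of $\langle a,x\rangle$ is bounded uniformly in $d$.

We use the following case of Tikhomirov's theorem [19, Theorem 1]. Let $b_i\in\mathbb R^N$ be i.i.d., centered and isotropic, with $\|b_i\|^2=N$ and $\mathbb E(b_i\cdot v)^4\le5$ for all unit vectors $v$. Then
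$$\Big\|\sum_{i\le2N}b_ib_i^T\Big\|\le KN\quad\text{with probability at least }1-1/N.\tag{2.2}$$

We also use Sudakov's inequality [23]. If $g$ is a standard Gaussian vector, then a set $\mathcal B\subset\mathbb R^N$ can be covered by $\exp\big(K\rho^{-2}(\mathbb E\sup_{k\in\mathcal B}g\cdot k)^2\big)$ balls of radius $\rho$.

## III. Non-Spikiness for Unitary 2-Designs

### A. Second moments

The following lemma contains everything that we need from the design.

**Lemma 3.1.** *For Hermitian $A$,*
$$\mathrm{Var}(a^\dagger Aa)\le\tfrac D{D-1}\|A\|_F^2,$$
*with equality if $A$ is a difference of two mixtures of states $J(V)$. Moreover, $\|b\|^2=N$, $\mathbb E\,bb^T=I$, and $\mathrm{Var}(b^TMb)\le4\|M\|_F^2$ for all real $N\times N$ matrices $M$.*

*Proof.* These moments agree with those of Haar measure, so we can use Schur orthogonality. It gives $\mathbb E\,aa^\dagger=I$, and the random phase gives $\mathbb E\,aa^T=0$. Thus $b$ is isotropic.

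We have $a^\dagger Aa=d\,\mathrm{tr}(A'(C\otimes C^*))$, where $A'$ is a rearrangement of the entries of $A$. The representation $C\otimes C^*$ has a trivial block and an irreducible block of dimension $D-1$. This proves the first bound, with equality if $A'$ is supported on the second block. For $A=J(V)$ we have $A'=(V\otimes V^*)^\dagger/d$. This matrix is block diagonal, and its trivial block does not depend on $V$. The equality case follows.

Similarly, $C\otimes C$ has irreducible blocks of dimensions $d(d\pm1)/2$, so $\mathbb E|a^TBa|^2\le4\|B\|_F^2$ for all $B$. We may assume that $M$ is symmetric. Then
$$b^TMb=2a^\dagger Aa+2\,\mathrm{Re}(a^TBa),\qquad\|M\|_F^2=2\|A\|_F^2+2\|B\|_F^2,$$
for a Hermitian $A$ and a complex symmetric $B$. Averaging over the phase makes the two terms uncorrelated. The variance is therefore at most $\frac{16}3\|A\|_F^2+8\|B\|_F^2$. $\square$

In particular, $\mathbb E|\langle a,v\rangle|^4\le3$ and $\mathbb E(b\cdot v)^4\le5$ for every unit vector $v$.

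### B. Non-spikiness condition

Let $\psi(\theta)=\mathbb E\cos(b\cdot\theta)$ be the characteristic function of $b$. Define
$$S(\theta)=\nabla\psi(\theta)+\psi(\theta)\theta,\qquad\mathcal K_R=\{S(\theta):\|\theta\|\le R\},\qquad \mathrm{sp}_R(v)=\sup_{k\in\mathcal K_R}|v\cdot k|.$$
If $b$ were Gaussian, $S$ would vanish. The set $\mathcal K_R$ is invariant under multiplication by phases, so $\mathrm{sp}_R$ is a seminorm on the complex space $\mathbb C^D$.

The function $\Psi(\theta)=e^{\|\theta\|^2/2}\psi(\theta)$ has gradient $e^{\|\theta\|^2/2}S(\theta)$. Therefore
$$|\Psi(\theta)-\Psi(\theta')|\le e^{R^2/2}\,\mathrm{sp}_R(\theta-\theta')\qquad\text{whenever }\|\theta\|,\|\theta'\|\le R.\tag{3.1}$$

**Proposition 3.2.** *Fix $R>0$. For large $d$, the set $\mathcal K_R$ has a $2N^{-1/5}$-net of size at most $4e^{2R^2N/\ln N}$. Consequently, both $\mathbb E\,\mathrm{sp}_R(x)$ and $\mathbb E\,\mathrm{sp}_R(g/\sqrt N)$ tend to zero.*

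*Proof.* We show that $S(\theta)$ can be estimated from a very noisy copy of $\theta$. This will force $S$ to take few distinguishable values.

Isotropy gives $\|\nabla\psi\|\le1$, so $\|S(\theta)\|\le1+\|\theta\|$. The Jacobian of $S$ is
$$\nabla S(\theta)=-\mathbb E[(bb^T-I)\cos(b\cdot\theta)]+\theta\,\nabla\psi(\theta)^T.$$
Pairing the first term with an arbitrary matrix $M$, and using Lemma 3.1, we get $\|\nabla S(\theta)\|_F\le2+\|\theta\|$.

Let $t=\frac12\ln N$, and let $\xi$ be a centered Gaussian vector with covariance $(t/N)I$. Since $\|b\|^2=N$, we have $\mathbb E_\xi e^{ib\cdot\xi}=e^{-t/2}$ for every value of $b$. Together with Gaussian integration by parts, this gives
$$e^{t/2}\,\mathbb E\,S(\theta+\xi)=S(\theta)+\tfrac tN\nabla\psi(\theta).$$
Apply the Gaussian Poincaré inequality to each coordinate of $S$. For $\|\theta\|\le R$ and large $d$,
$$\mathbb E\|e^{t/2}S(\theta+\xi)-S(\theta)\|^2\le\frac{2t(4+R^2+t)}{\sqrt N}+\frac{t^2}{N^2}\le\tfrac12N^{-2/5}.$$

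Let $A_\theta=\{u:\|e^{t/2}S(u)-S(\theta)\|\le N^{-1/5}\}$. By Markov's inequality, $\Pr[\theta+\xi\in A_\theta]\ge\frac12$. The likelihood ratio of $\theta+\xi$ with respect to $\xi$ has second moment $e^{N\|\theta\|^2/t}$. So Cauchy–Schwarz gives
$$\Pr[\xi\in A_\theta]\ge\tfrac14e^{-NR^2/t}.$$
If $\|S(\theta)-S(\theta')\|>2N^{-1/5}$, then $A_\theta$ and $A_{\theta'}$ are disjoint. A maximal separated subset of $\mathcal K_R$ is therefore a net of the claimed size.

Finally, (2.1) and the subgaussian maximal inequality give
$$\mathbb E\,\mathrm{sp}_R(x)\le2N^{-1/5}+K(1+R)^2/\sqrt{\ln N}.$$
The same argument applies to $g/\sqrt N$. $\square$

Choose $R_d\to\infty$ so slowly that $R_d\,\mathbb E\,\mathrm{sp}_{R_d}(x)\to0$ and $R_d\,\mathbb E\,\mathrm{sp}_{R_d}(g/\sqrt N)\to0$. We call a vector $v$ **non-spiky** if $\mathrm{sp}_{R_d}(v)\le1/R_d$. By Markov's inequality, $x$ is non-spiky with probability $1-o(1)$.

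### C. Two consequences

**Lemma 3.3.** *Fix $n$. Let $x^0,\dots,x^n$ be independent of $a$, with each $x^j$ distributed like $x$. They may depend on each other arbitrarily. Suppose that their Gram matrix converges in probability to a fixed real matrix $Q$. Then $(\langle a,x^j\rangle)_{j\le n}$ converges in law to a circular complex Gaussian vector with covariance $Q$.*

*Proof.* Fix $t_j\in\mathbb C$, and set $v=\sum_jt_jx^j$ and $R=\sum_j|t_j|$. The triangle inequality and Proposition 3.2 give $\mathbb E\,\mathrm{sp}_R(v)\to0$. By (3.1) with $\theta'=0$, we get $\mathbb E\,\psi(v)-\mathbb E\,e^{-\|v\|^2/2}\to0$. This is the required convergence of characteristic functions. $\square$

**Lemma 3.4.** *There is a set $\mathcal B\subset\mathbb C^D$ with two properties. For each fixed $\rho>0$, it can be covered by $e^{o(D)}$ balls of radius $\rho$. Every unit vector can be written as $v=k+w$, where $k\in\mathcal B$, $w$ is non-spiky, and $\|k\|^2+\|w\|^2\le1$.*

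*Proof.* Take $\mathcal B=R_d\,\mathrm{conv}(\mathcal K_{R_d})$. Its Gaussian width is $o(\sqrt N)$, so Sudakov's inequality gives the covering bound.

Let $k$ be the point of $\mathcal B$ nearest to $v$, and let $w=v-k$. Then $k'\cdot w\le k\cdot w$ for all $k'\in\mathcal B$. Taking $k'=0$ gives $k\cdot w\ge0$, and hence $\|k\|^2+\|w\|^2\le1$. Taking the supremum over $k'$ gives $R_d\,\mathrm{sp}_{R_d}(w)\le k\cdot w\le1$. $\square$

## IV. Exact Recovery Above the Threshold

We now prove Theorem 1.1(b). We may assume $\delta\le1$. We first take $m=\lceil(1+\delta)D\rceil$, and we condition on a non-spiky $x$. We will split the possible error directions into a small structured set and a remainder with good anti-concentration. This follows the strategy of Rudelson and Vershynin [16], with $\mathcal B$ in place of the sparse vectors.

### A. Error directions

Given a unitary $V$ with $J(V)\ne J(U)$, let $x'=\mathrm{vec}(V)/\sqrt d$. Choose the phase of $V$ so that $\langle x,x'\rangle\ge0$. Write $x'=x+rv$ with $\|v\|=1$ and $r>0$. Then $r\le\sqrt2$ and $\langle x,v\rangle=-r/2$. Let $\mathcal P$ be the set of all such pairs $(v,r)$, with the metric $\|v-v'\|+|r-r'|$. Define
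$$T(a)=\frac{|\langle a,x'\rangle|^2-|\langle a,x\rangle|^2}r=2\,\mathrm{Re}\big(\langle a,x\rangle^*\langle a,v\rangle\big)+r|\langle a,v\rangle|^2,$$
$$f(v,r)=\frac1m\sum_{i=1}^m|T(a_i)|.$$
Since $\|J(V)-J(U)\|_F\le\sqrt2\,r$, it suffices to bound $f$ from below by a constant on $\mathcal P$. By (2.2) and Cauchy–Schwarz, with probability $1-o(1)$ the function $f$ is $L$-Lipschitz, for a numerical constant $L\ge1$.

Next we bound the size of $\mathcal P$. Write $V=Ue^{isX}$, where $X$ is Hermitian, $\|X\|_F=\sqrt d$, $s>0$ and $\|sX\|\le\pi$. Then $s\le\pi$. Set $W=(e^{isX}-I)/s$, so that
$$v=\mathrm{vec}(UW)/\|W\|_F,\qquad r=s\|W\|_F/\sqrt d .$$
In the norm $\|\cdot\|_F/\sqrt d$, the matrix $W$ has size between $2/\pi$ and 1. In the same norm, it is 1-Lipschitz in $X$ and $\sqrt d$-Lipschitz in $s$. The Hermitian matrices have real dimension $D$. So for $\tau\le1$, every subset of $\mathcal P$ contains a $\tau$-net of size at most
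$$\sqrt d\,(K/\tau)^{D+1}.\tag{4.1}$$

### B. Small-ball probabilities

Fix $\rho\in(0,1)$, and decompose $v=k+w$ as in Lemma 3.4. We call $(v,r)$ *structured* if $r<\rho$ and $\|w\|<2\rho$.

**Lemma 4.1.** *Fix $\rho,\tau\in(0,1)$. For all large $d$ and all non-spiky $x$:*

*(i) every $(v,r)\in\mathcal P$ satisfies $\Pr[|T(a)|>1/16]\ge1/100$;*

*(ii) every unstructured $(v,r)\in\mathcal P$ satisfies $\Pr[|T(a)|\le\tau]\le8\tau/\rho$.*

*Proof.* Suppose that one of the claims fails along a sequence of dimensions. Let $u=v+\frac r2x$. Then $\langle x,u\rangle=0$ and $\|u\|^2=1-r^2/4$. Pass to a subsequence along which $r$ and $\|k\|$ converge, and along which
$$(\langle a,x\rangle,\langle a,u\rangle)\to(G,\eta),\qquad\langle a,k\rangle\to\zeta$$
in law. We also write $r$ for its limit.

For fixed $s,t\in\mathbb C$, we have $sx+tu-tk=(s+tr/2)x+tw$. Both $x$ and $w$ are non-spiky, so (3.1) gives
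$$\psi(sx+tu)=e^{-|s|^2/2}\,e^{-\gamma|t|^2/2}\,\psi(tk)+o(1),\qquad\gamma=\lim(\|u\|^2-\|k\|^2).$$
Hence $G$ is a standard complex Gaussian, independent of $\eta$. If $\gamma>0$, then $\eta$ has the law of $\zeta+\sqrt\gamma\,G'$, where $G'$ is an independent standard complex Gaussian.

The variables $T(a)$ converge in law to
$$T_\infty=-\kappa|G|^2+(2-r^2)\,\mathrm{Re}(G^*\eta)+r|\eta|^2,\qquad\kappa=r(1-r^2/4)\ge r/2.$$
We claim that, given $\eta$, the density of $T_\infty$ is at most
$$\min\Big\{\frac2r,\ \frac2{(2-r^2)|\eta|}\Big\}.\tag{4.2}$$
If $r=0$, this holds because $T_\infty$ is Gaussian with variance $2|\eta|^2$. If $r>0$, then $T_\infty$ is a constant minus $\kappa|G-z|^2$, where $|z|=(2-r^2)|\eta|/2\kappa$. The density of $|G-z|^2$ at a point $p$ is
$$\frac1{2\pi}\int_0^{2\pi}e^{-|z+\sqrt p\,e^{i\varphi}|^2}\mathrm d\varphi\le\frac1{2\pi}\int_0^{2\pi}e^{-|z|^2\sin^2\varphi}\,\mathrm d\varphi\le\min\{1,1/|z|\}.$$
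This proves (4.2).

For (i), the fourth-moment bound gives $\mathbb E|\eta|^4\le3$ and $\mathbb E|\eta|^2=1-r^2/4\ge\frac12$. The Paley–Zygmund inequality gives $\Pr[|\eta|\ge\frac12]\ge1/48$. On this event, (4.2) is at most 4. So $\Pr[|T_\infty|>1/16]\ge1/96$.

For (ii), if $r\ge\rho$, then the density of $T_\infty$ is at most $2/\rho$. Otherwise, $\|w\|\ge2\rho$ eventually, and so $\gamma\ge4\rho^2-\rho^2/4\ge\rho^2$. In this case the density is at most
$$2\,\mathbb E|\eta|^{-1}\le2\,\mathbb E|\sqrt\gamma\,G'|^{-1}\le2\sqrt\pi/\rho .$$
In both cases $\Pr[|T_\infty|\le\tau]<8\tau/\rho$. By the portmanteau theorem, neither claim can fail along the subsequence. $\square$

### C. Final result

Choose $\rho$ so that $7L\rho=1/6400$.

By Lemma 3.4, the structured pairs contain a $7\rho$-net of size $e^{o(D)}$. By Lemma 4.1(i) and Hoeffding's inequality, with probability $1-o(1)$ every net point has at least $m/200$ terms with $|T(a_i)|>1/16$. Then $f\ge1/3200$ on the net, and $f\ge1/6400$ on all structured pairs.

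Now take an unstructured pair, and let $\tau<\rho/8$. If $f(v,r)<\delta\tau/4$, then at least $(1-\delta/4)m\ge(1+\delta/2)D$ terms satisfy $|T(a_i)|\le\tau$. By Lemma 4.1(ii), this has probability at most $2^m(8\tau/\rho)^{(1+\delta/2)D}$. Take a union bound over a $(\delta\tau/8L)$-net of the unstructured pairs. By (4.1), the total failure probability is at most
$$K^D\,\tau^{\delta D/2-1},$$
where $K$ depends only on $\delta$. This tends to zero if $\tau=\tau(\delta)$ is small enough. Then $f\ge\delta\tau/8$ on all unstructured pairs, which proves (1.2).

For larger $m$, divide the measurements into blocks of size $\lceil(1+\delta)D\rceil$. By Markov's inequality, with probability $1-o(1)$ at least half of the complete blocks satisfy (1.2). This costs a factor of at most 4 in $c(\delta)$.

Finally, both $U$ and $\hat U$ fit the data with $\ell_1$ error at most $\|\varepsilon\|_1$. So (1.3) follows from (1.2) and the triangle inequality. $\square$

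## V. The Optimal Error

We now prove Theorem 1.2. We add the measurements one at a time, and we derive a Hamilton–Jacobi equation for the mutual information, in the spirit of Mourrat [13]. In this section $\varepsilon_i=\sigma\omega_i$, and constants may depend on $\sigma$.

### A. Properties of $H$

**Lemma 5.1.** *The function $H$ is convex, strictly increasing and $\sigma^{-2}$-Lipschitz, with $H(0)=0$. For $0<q<1$,*
$$H'(q)=\frac{\mathbb E\big|\mathbb E[G_1-G_q\mid Y,G_q]\big|^2}{(1-q)^2}.\tag{5.1}$$

*Proof.* This is standard; compare [11]. Let $p_q(y|z)$ be the density of $Y$ given $G_q=z$. For each $y$, the process $p_q(y|G_q)$ is a martingale in $q$. Apply Itô's formula to $p\ln p$ and integrate over $y$. This gives $H'(q)=\mathbb E|\partial_{z^*}\ln p_q(Y|G_q)|^2$.

The function $p_q$ is the convolution of $p_1$ with a Gaussian kernel. Differentiating either factor gives
$$\partial_{z^*}\ln p_q(Y|G_q)=\mathbb E\Big[\frac{G_1-G_q}{1-q}\,\Big|\,Y,G_q\Big]=\mathbb E\Big[\frac{\omega G_1}\sigma\,\Big|\,Y,G_q\Big].$$
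The first expression proves (5.1). In the second, the Markov property lets us condition on all of $(G_t)_{t\le q}$. So $H'$ is nondecreasing and at most $\sigma^{-2}$. For $q>0$, the variables $Y$ and $|G_q|^2$ are correlated, so $H(q)>0$. Convexity then gives strict monotonicity. $\square$

### B. Side information

Let $B_\lambda$ be a vector of $D$ independent standard complex Brownian motions, and set $Z_\lambda=\lambda\sqrt D\,x+B_\lambda$. Let $\mathcal D_{m,\lambda}$ consist of $(a_i,y_i)_{i\le m}$ and $(Z_s)_{s\le\lambda}$. Write $\ell(y,z)=\exp(-(y-|z|^2)^2/2\sigma^2)$. The posterior distribution of $x$ has normalizing constant
$$\mathcal Z_{m,\lambda}=\int\prod_{i\le m}\ell(y_i,\langle a_i,x'\rangle)\,\exp\big(2\sqrt D\,Z_\lambda\cdot x'-\lambda D\big)\,\mathrm dx',$$
where $\mathrm dx'$ is the law of $x$.

Set $x^0=x$, and let $x^1,x^2,\dots$ be independent samples from the posterior. Given $\mathcal D_{m,\lambda}$, the vectors $x^0,x^1,\dots$ are i.i.d. Unconditionally, *each of them is distributed like $x$*. This is why Lemma 3.3 will apply to them.

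With all conditional expectations taken given $\mathcal D_{m,\lambda}$, define
$$\hat x=\mathbb E[x\mid\mathcal D_{m,\lambda}],\quad\Sigma=\mathbb E[(x-\hat x)(x-\hat x)^\dagger\mid\mathcal D_{m,\lambda}],\quad\Pi=\mathbb E[(x-\hat x)(x-\hat x)^T\mid\mathcal D_{m,\lambda}],$$
and let $q_m(\lambda)=\mathbb E\|\hat x\|^2$. The innovation $\mathrm d\tilde B=\mathrm dZ-\sqrt D\,\hat x\,\mathrm d\lambda$ is a standard complex Brownian motion [20]. Itô's formula gives
$$\mathrm d\ln\mathcal Z=D\|\hat x\|^2\mathrm d\lambda+2\sqrt D\,\hat x\cdot\mathrm d\tilde B,\qquad\mathrm d\hat x=\sqrt D\,(\Sigma\,\mathrm d\tilde B+\Pi\,\mathrm d\tilde B^*).\tag{5.2}$$
Taking expectations, we obtain the usual identities
$$\partial_\lambda I(x;\mathcal D_{m,\lambda})=D(1-q_m),\qquad q_m'=D\,\mathbb E\big[\|\Sigma\|_F^2+\|\Pi\|_F^2\big].\tag{5.3}$$

### C. Adding one measurement

Let $(a,y)$ be a fresh measurement, and define
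$$\iota_m(\lambda)=I(x;y\mid a,\mathcal D_{m,\lambda})=I(x;\mathcal D_{m+1,\lambda})-I(x;\mathcal D_{m,\lambda}).$$
Let $\mathcal L=\mathcal Z_{m+1,\lambda}/\mathcal Z_{m,\lambda}\in(0,1]$. This is the average of $\ell(y,\langle a,x^1\rangle)$ over $x^1$. We have
$$\iota_m(\lambda)=-\tfrac12-\mathbb E\ln\mathcal L,\qquad\mathbb E(\ln\mathcal L)^2\le K.\tag{5.4}$$
The bound follows from Jensen's inequality, since $\langle a,x^0\rangle$ and $\langle a,x^1\rangle$ have bounded eighth moments.

**Lemma 5.2.** *Suppose that $\langle x^0,x^1\rangle\to q\in[0,1]$ in probability, along some sequence of $(d,m,\lambda)$. Then $\iota_m(\lambda)\to H(1)-H(q)$.*

*Proof.* Put $z^j=\langle a,x^j\rangle$. Then
$$\mathbb E\,\mathcal L^n=\mathbb E\prod_{j=1}^n\ell(|z^0|^2+\sigma\omega,\,z^j).$$
By Lemma 3.3, the $z^j$ converge jointly to copies of $G_1$ that are independent given $G_q$. The integrand is bounded and continuous. So all moments of $\mathcal L$ converge, and $\mathcal L$ converges in law to $\sqrt{2\pi}\,\sigma\,p_q(Y|G_q)$.

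By (5.4), $\ln\mathcal L$ is uniformly integrable. Hence $\iota_m(\lambda)\to I(G_1;Y\mid G_q)=H(1)-H(q)$. $\square$

### D. Concentration of the overlap

**Lemma 5.3.** *Let $\Delta_m(\lambda)=\mathbb E|\langle x^0,x^1\rangle-q_m(\lambda)|^2$. For every fixed $T$,*
$$\max_{m\le TD}\int_0^T\Delta_m(\lambda)\,\mathrm d\lambda\to0 .$$

*Proof.* We first show that, for $m\le TD$ and $\lambda\le T+1$,
$$\mathrm{Var}(\ln\mathcal Z_{m,\lambda})\le KD.\tag{5.5}$$
Condition on $x$, apply the Efron–Stein inequality, and average over $x$. Each pair $(a_i,\omega_i)$ contributes at most $K$, by (5.4). The vector $B_\lambda$ contributes at most $2\lambda D$, by the Gaussian Poincaré inequality.

It remains to bound the variance of $F(x)=\mathbb E[\ln\mathcal Z_{m,\lambda}\mid x]$. We have $\partial\ln\mathcal Z/\partial y_i=-\hat\omega_i/\sigma$, where $\hat\omega_i=\mathbb E[\omega_i\mid\mathcal D_{m,\lambda}]$. The derivative of $y_i$ with respect to $x$, in a unit direction $v$, is $2\,\mathrm{Re}(\langle a_i,x\rangle^*\langle a_i,v\rangle)$. Its second moment over $a_i$ is at most 12. Hence
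$$\|\nabla F(x)\|\le2\lambda D+4m\sigma^{-1}\,\mathbb E[\hat\omega_1^2\mid x]^{1/2}.$$
Since $\mathbb E\hat\omega_1^2\le1$, inequality (2.1) gives $\mathrm{Var}\,F\le KD$. This proves (5.5).

Let $0<t\le1$. By (5.2) and (5.5), the average of $\|\hat x\|^2$ over the interval $[\lambda,\lambda+t]$ has variance at most $K/(t^2D)$. Since $\hat x$ is a martingale, $\mathbb E\|\hat x_s-\hat x_\lambda\|^2=q_m(s)-q_m(\lambda)$ for $s\ge\lambda$. Therefore
$$\mathrm{Var}\|\hat x_\lambda\|^2\le8\big(q_m(\lambda+t)-q_m(\lambda)\big)+K/(t^2D).$$
On the other hand, using $\|\Sigma\|_F\le1$ and (5.3),
$$\Delta_m=\mathrm{Var}\|\hat x\|^2+\mathbb E\big[\|\Sigma\|_F^2+2\hat x^\dagger\Sigma\hat x\big]\le\mathrm{Var}\|\hat x\|^2+3\sqrt{q_m'/D}.$$
The function $q_m$ is nondecreasing, with values in $[0,1]$. So the integral of $\Delta_m$ is at most $8t+KT/(t^2D)+3\sqrt{T/D}$. Take $t=D^{-1/3}$. $\square$

### E. Solving for the mutual information

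For $\alpha=m/D$, define
$$\Phi_d(\alpha,\lambda)=\lambda+\alpha H(1)-\tfrac1DI(x;\mathcal D_{m,\lambda}),$$
and interpolate linearly in $\alpha$. By (5.3) and (5.4), these functions are uniformly Lipschitz. They are convex in $\lambda$, with $\partial_\lambda\Phi_d(m/D,\lambda)=q_m(\lambda)\in[0,1]$. We show in the Appendix that $\Phi_d(0,\lambda)\to\phi(\lambda)$.

Let $\Phi$ be a locally uniform limit along a subsequence, and put $m=\lfloor\alpha D\rfloor$. By convexity, $q_m(\lambda)\to\partial_\lambda\Phi(\alpha,\lambda)$ almost everywhere. We also have $\partial_\alpha\Phi_d=H(1)-\iota_m(\lambda)$. By Lemma 5.3, $\Delta_m(\lambda)\to0$ almost everywhere along a further subsequence. Lemma 5.2 and bounded convergence now give
$$\partial_\alpha\Phi=H(\partial_\lambda\Phi)\quad\text{a.e.},\qquad\Phi(0,\cdot)=\phi.\tag{5.6}$$

We claim that $\Phi$ is given by Hopf's formula,
$$\bar\Phi(\alpha,\lambda)=\max_{q\in[0,1]}\,[\lambda q+\alpha H(q)-\Lambda(q)].$$
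The function $\bar\Phi$ is convex and Lipschitz, and $\bar\Phi(0,\cdot)=\phi$ by convex duality. Wherever $\bar\Phi$ is differentiable, its gradient is $(H(q),q)$ for a maximizer $q$. So $\bar\Phi$ also satisfies (5.6).

*Lower bound.* Fix $q\in[0,1]$, and let $c\ge0$ be a subgradient of $H$ at $q$. By (5.6) and convexity,
$$\partial_\alpha\Phi-c\,\partial_\lambda\Phi\ge H(q)-cq\quad\text{a.e.}$$
Integrate along the line from $(0,\lambda+c\alpha)$ to $(\alpha,\lambda)$. For almost every such line, and then for all of them by continuity,
$$\Phi(\alpha,\lambda)\ge\phi(\lambda+c\alpha)+\alpha(H(q)-cq)\ge\lambda q+\alpha H(q)-\Lambda(q).$$
Thus $\Xi=\Phi-\bar\Phi\ge0$.

*Upper bound.* By (5.6), $\partial_\alpha\Xi=\beta\,\partial_\lambda\Xi$ almost everywhere, where
$$\beta=\int_0^1H'\big(t\,\partial_\lambda\Phi+(1-t)\,\partial_\lambda\bar\Phi\big)\,\mathrm dt\in[0,\sigma^{-2}].$$
Here we use one-sided derivatives where necessary. The function $\beta$ is nondecreasing in $\lambda$. Fix $T$, and let $s=T-\alpha\sigma^{-2}$. For almost every $\alpha$ with $s>0$, integration by parts gives
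$$\frac{\mathrm d}{\mathrm d\alpha}\int_0^s\Xi\,\mathrm d\lambda=\big[\beta\,\Xi\big]_0^s-\int_0^s\Xi\,\mathrm d\beta-\sigma^{-2}\,\Xi(\alpha,s)\le0 .$$
Since $\Xi(0,\cdot)=0$ and $T$ is arbitrary, $\Xi=0$.

Every subsequential limit therefore equals $\bar\Phi$. Setting $\lambda=0$ proves (1.4).

### F. Final result

Each maximizer $q$ in (1.4) gives a subgradient $H(q)$ of the convex function $\bar\Phi(\cdot,0)$. Since $H$ is injective, the maximizer is unique for all but countably many $\alpha$.

Suppose that it is unique, and that $m/D\to\alpha$. Then
$$\partial_\alpha\bar\Phi(\alpha,0)=H(q_*),\qquad\partial_\lambda^+\bar\Phi(\alpha,0)=q_* .$$
Conditioning reduces the entropy of $y$, so $\iota_m(0)$ is nonincreasing in $m$. Thus $\Phi_d(\cdot,0)$ is convex, and its slopes at $\alpha$ converge. This gives $\iota_m(0)\to H(1)-H(q_*)$.

For fixed $t>0$ and $\lambda\in[t,2t]$, all limit points of $q_m(\lambda)$ lie between $q_*$ and $\partial_\lambda^+\bar\Phi(\alpha,2t)$. The latter tends to $q_*$ as $t\to0$. By Lemma 5.3 and a diagonal argument, we can choose $\lambda=\lambda_d$ so that $\langle x^0,x^1\rangle\to q_*$ in probability. By Lemma 5.2, $\iota_m(\lambda_d)\to H(1)-H(q_*)$ as well. Subtracting the two limits,
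$$I\big(y;(Z_s)_{s\le\lambda_d}\,\big|\,a,\mathcal D_{m,0}\big)=\iota_m(0)-\iota_m(\lambda_d)\to0.\tag{5.7}$$

Let $\hat J_\lambda=\mathbb E[xx^\dagger\mid\mathcal D_{m,\lambda}]$. The mean of $y$ given $(a,\mathcal D_{m,\lambda})$ is $a^\dagger\hat J_\lambda a$. By (5.7) and Pinsker's inequality, the conditional laws of $y$ with and without side information are close in total variation. Since $\mathbb Ey^4\le K$, truncating $y$ shows that their means are close in $L^2$. The equality case of Lemma 3.1 then gives
$$\mathbb E\|\hat J_{\lambda_d}-\hat J_0\|_F^2\le\mathbb E\big(a^\dagger(\hat J_{\lambda_d}-\hat J_0)a\big)^2\to0 .$$
Finally, $\mathbb E\|\hat J_{\lambda_d}\|_F^2=\mathbb E|\langle x^0,x^1\rangle|^2\to q_*^2$. Hence
$$\mathbb E\|\hat J_0\|_F^2\to q_*^2.\tag{5.8}$$
The left side of (1.5) equals $1-\mathbb E\|\hat J_0\|_F^2$, so Theorem 1.2 follows. $\square$

## VI. No Recovery Below the Threshold

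Let $\chi(q)=-\frac12\ln(1-q^2)$, so that $\chi'(q)=q/(1-q^2)$. We prove the two halves of Proposition 1.3 in turn.

### A. Lower-bounding $\Lambda(q)$

Take $m=0$ in Section V-B, and write $q=q_0(\lambda)$. Viewing $Z_\lambda/\sqrt d$ as a matrix, we observe
$$A=\lambda U+W,$$
where $W$ has independent complex Gaussian entries of variance $\lambda/d$. The posterior density at $V$ is proportional to $\exp(d\,\mathrm{tr}(A^\dagger V+V^\dagger A))$. Let $M=\mathbb E[U\mid A]$, and write $\overline{\mathrm{tr}}=\mathrm{tr}/d$. Then $q=\mathbb E\,\overline{\mathrm{tr}}(M^\dagger M)$.

Haar measure is invariant under $V\mapsto e^{itX}V$ for Hermitian $X$. Make this substitution in the integral that defines $M$, and differentiate at $t=0$:
$$\mathbb E\big[XU+d\,\mathrm{tr}\big(X(UA^\dagger-AU^\dagger)\big)\,U\ \big|\ A\big]=0 .$$
Multiply on the left by $X$, and sum over an orthonormal basis of Hermitian matrices. We have $\sum_XX^2=dI$, and $\sum_XX\,\mathrm{tr}(XP)=P$ for every matrix $P$. This gives the Schwinger–Dyson equation
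$$M=\mathbb E[A-UA^\dagger U\mid A]=\mathbb E[W-UW^\dagger U\mid A].$$
Consequently,
$$q=\mathbb E\,\overline{\mathrm{tr}}(M^\dagger W)-\mathbb E\,\overline{\mathrm{tr}}(M^\dagger UW^\dagger U).$$

Let $U_1$ be an independent posterior sample, and set $E_1=U_1-M$ and $E_0=U-M$. Then
$$\frac{\partial M^\dagger}{\partial A_{jk}^*}=d\,\mathbb E[(E_1)_{jk}E_1^\dagger\mid A],\qquad\frac{\partial M^\dagger}{\partial A_{jk}}=d\,\mathbb E[(E_1)_{jk}^*E_1^\dagger\mid A].$$
Gaussian integration by parts in $W$, with $U$ held fixed, therefore gives
$$q=\lambda\,\mathbb E\,\overline{\mathrm{tr}}(E_1^\dagger E_1)-\lambda\,\mathbb E\,\overline{\mathrm{tr}}\big((E_1^\dagger U)^2\big).$$
The first expectation equals $1-q$. In the second, substitute $U=M+E_0$. Given $A$, the matrices $E_0$ and $E_1$ are independent and centered, so the cross terms vanish:
$$q=\lambda\Big[1-q-\mathbb E\,\overline{\mathrm{tr}}\big((E_1^\dagger M)^2\big)-\mathbb E\,\overline{\mathrm{tr}}\big((E_1^\dagger E_0)^2\big)\Big].\tag{6.1}$$

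We bound the last two terms. By unitarity, $\mathbb E[E_1E_1^\dagger\mid A]=I-MM^\dagger$. Using $|\mathrm{tr}\,P^2|\le\|P\|_F^2$ and then Jensen's inequality,
$$\Big|\mathbb E\,\overline{\mathrm{tr}}\big((E_1^\dagger M)^2\big)\Big|\le\mathbb E\,\overline{\mathrm{tr}}\big(M^\dagger M-(M^\dagger M)^2\big)\le q-q^2 .$$
Next, $\mathbb E[(E_1)_{ij}(E_1)_{kl}\mid A]=d\,\Pi_{ij,kl}$, and the same holds for $E_0$. By Cauchy–Schwarz and (5.3),
$$\Big|\mathbb E\,\overline{\mathrm{tr}}\big((E_1^\dagger E_0)^2\big)\Big|=d\,\Big|\mathbb E\sum_{i,j,k,l}\Pi_{ji,lk}^*\,\Pi_{jk,li}\Big|\le d\,\mathbb E\|\Pi\|_F^2\le\frac{q'}d .$$
Substituting both bounds into (6.1), we get
$$q\le\lambda(1-q^2)+\lambda q'/d .$$

As $d\to\infty$, we have $q\to\phi'$ almost everywhere, while $\int_0^\infty q'\,\mathrm d\lambda\le1$. So $\phi'\le\lambda(1-\phi'^2)$ almost everywhere. Equivalently, $\phi'(\lambda)\le(\chi')^{-1}(\lambda)$.

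For $p\in(0,1)$, take $\lambda=\chi'(p)$. Then
$$\phi(\lambda)\le\int_0^\lambda(\chi')^{-1}(s)\,\mathrm ds=\lambda p-\chi(p).$$
Hence $\Lambda(p)\ge\chi(p)$. Since $\Lambda$ is nondecreasing, this also gives $\Lambda(1)=\infty$.

### B. Upper-bounding $H(q)$

Fix $q\in(0,1)$, and let $\hat G=\mathbb E\big[G_1\,\big|\,|G_1|,G_q\big]$. Removing the noise can only increase the numerator in (5.1). Therefore
$$H'(q)\le\frac{\mathbb E|\hat G|^2-q}{(1-q)^2}.\tag{6.2}$$

Let $s=|G_q|^2/q$, $t=|G_1|^2$ and $\kappa=2\sqrt{qst}/(1-q)$. We write $I_0$, $I_1$ and $J_1$ for the usual Bessel functions, evaluated at $\kappa$. The pair $(s,t)$ has density $(1-q)^{-1}e^{-(s+t)/(1-q)}I_0$. Given $G_q$ and $t$, the angle $\varphi$ between $G_1$ and $G_q$ has density proportional to $e^{\kappa\cos\varphi}$. So $|\hat G|^2=tI_1^2/I_0^2$, and
$$\mathbb E|\hat G|^2=\mathcal T[I_1^2/I_0],\qquad\text{where}\quad\mathcal T[f]=\frac1{1-q}\int_0^\infty\!\!\int_0^\infty t\,e^{-(s+t)/(1-q)}f(\kappa)\,\mathrm ds\,\mathrm dt .$$

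We claim that, for all $\kappa>0$,
$$\frac{I_1^2}{I_0}<I_0-\frac{I_1+J_1}\kappa.\tag{6.3}$$
Put $z=\kappa^2/4$, so that
$$I_0=\sum_{n\ge0}\frac{z^n}{n!^2},\qquad\frac{I_1}\kappa=\sum_{n\ge0}\frac{z^n}{2\,n!(n+1)!},\qquad\frac{J_1}\kappa=\sum_{n\ge0}\frac{(-z)^n}{2\,n!(n+1)!}.$$
Expand products of these series in the basis $z^n/(2\,n!(n+1)!)$. By Vandermonde's identity, the coefficients of $I_0^2$, $I_1^2$ and $I_0I_1/\kappa$ are respectively
$$2(n+1)\binom{2n}n,\qquad2n\binom{2n}n,\qquad\binom{2n+1}n .$$
So the coefficients of $I_0^2-I_1^2-I_0I_1/\kappa$ are the Catalan numbers $\frac1{n+1}\binom{2n}n$.

The $n$th coefficient of $I_0J_1/\kappa$ is the coefficient of $u^n$ in $(1-u)^n(1+u)^{n+1}$, which is $\pm\binom n{\lfloor n/2\rfloor}$. For $n=0$, both coefficients equal 1. For $n\ge1$,
$$\frac1{n+1}\binom{2n}n\ge2^{n-1}\ge\binom n{\lfloor n/2\rfloor},$$
and the inequalities are strict for $n=3$. This proves (6.3).

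Direct integration gives $\mathcal T[z^n]=(1-q)^2q^n\,n!(n+1)!$. Hence
$$\mathcal T[I_0]=1,\qquad\mathcal T[I_1/\kappa]=\frac{1-q}2,\qquad\mathcal T[J_1/\kappa]=\frac{(1-q)^2}{2(1+q)} .$$
Applying $\mathcal T$ to (6.3), we get $\mathbb E|\hat G|^2<2q/(1+q)$. By (6.2), $H'(q)<q/(1-q^2)=\chi'(q)$. Integrating from 0 gives $H<\chi$ on $(0,1]$. This completes the proof of Proposition 1.3. $\square$

### C. Final result

Extra measurements can be ignored, so it suffices to prove Theorem 1.1(a) for $m=D$. By Proposition 1.3, $H(q)-\Lambda(q)<0$ for $q>0$, while $H(0)=\Lambda(0)=0$. So for $\alpha=1$, the unique maximizer in (1.4) is $q_*=0$. By (5.8), $\mathbb E\|\hat J_0\|_F^2\to0$.

For any estimate $\hat U$, conditioning on the data gives
$$\mathbb E\,\frac{|\mathrm{tr}(\hat U^\dagger U)|^2}{d^2}=\mathbb E\,\mathrm{tr}\big(J(\hat U)\hat J_0\big)\le\mathbb E\|\hat J_0\|_F\to0 .\qquad\square$$

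## VII. Quantum Process Tomography

The average gate fidelity between $U$ and $C$ is $(|\mathrm{tr}(C^\dagger U)|^2+d)/(d^2+d)$. When $C$ is a Clifford operation, randomized benchmarking estimates it in a way that tolerates errors in state preparation and measurement [3]. A noise level $\sigma$ in (1.1) corresponds to an accuracy of $\sigma/(d^2+d)$ in each fidelity. Our results count the number of fidelities. The number of experimental runs needed to estimate them is a separate cost, which is studied in [2].

For a Haar-random gate, Theorem 1.1(b) shows that $(1+\delta)d^2$ fidelities suffice. The error is controlled by the $\ell_1$ norm of the noise, as Kimmel and Liu asked for in the case of PhaseLift [1].

Theorem 1.1(a) shows that stopping the experiment early does not yield even a rough estimate. In fact, for $m\le d^2$ one cannot predict the next measurement. The best prediction of $|\mathrm{tr}(C^\dagger U)|^2$ is $a^\dagger\hat J_0a$. By Lemma 3.1 and (5.8), this converges to 1, which is the prediction made with no data.

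Finally, Theorem 1.2 shows that Clifford and Haar sampling have the same optimal error. This is an information-theoretic counterpart to the agreement that was seen numerically for convex programs in [1, 2]. It does not depend on the Clifford group being close to a 4-design. Designs of order two suffice, and the order cannot be lowered. The Pauli matrices form a 1-design, and with Pauli measurements, $U$ and $PUP^\dagger$ produce identical data for every Pauli matrix $P$.

## Appendix: Denoising a Unitary Matrix

We show that $\phi_d(\lambda):=\Phi_d(0,\lambda)\to\phi(\lambda)$. Formulas of this kind are known in matrix denoising; see [12]. We give a short proof from two published results.

- The empirical eigenvalue distribution of $X^\dagger X$, for $X=\sqrt\lambda\,U+\Gamma$, converges weakly in probability to a deterministic law $\mu_\lambda$ [22]. This law has compact support and mean $\lambda+1$.
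- The empirical eigenvalue distribution of $\Gamma^\dagger\Gamma$ satisfies a large deviation principle in the weak topology [21]. The speed is $d^2$, and the good rate function is
$$\mathcal I(\mu)=\int s\,\mu(\mathrm ds)-\iint\ln|s-t|\,\mu(\mathrm ds)\mu(\mathrm dt)-\tfrac32 .$$

Note that $\mathcal I(\mu_\lambda)=\phi(\lambda)$.

Observing $Z_\lambda$ is equivalent to observing $X$. Let $P_\lambda$ be the law of $X$, and define
$$F(X)=\frac1D\ln\frac{\mathrm dP_\lambda}{\mathrm dP_0}(X)=-\lambda+\frac1D\ln\int e^{2d\sqrt\lambda\,\mathrm{Re}\,\mathrm{tr}(X^\dagger V)}\,\mathrm dV .$$
Then $I(U;X)=\lambda D-D\,\mathbb E_\lambda F$, so $\phi_d=\mathbb E_\lambda F\le\lambda$. The function $F$ depends only on the empirical distribution of the singular values. It is $2\sqrt\lambda$-Lipschitz for the Wasserstein-1 distance between such distributions, and it is bounded in $L^2(P_\lambda)$.

Let $\Omega_r$ be the event that the eigenvalue distribution of $X^\dagger X$ is within Lévy distance $r$ of $\mu_\lambda$, and that its mean is at most $2\lambda+4$. Then $P_\lambda(\Omega_r)\to1$. The bound on the mean turns weak closeness into Wasserstein-1 closeness of the singular values. So $|F-\phi_d|\le e(r)+o(1)$ on $\Omega_r$, where $e(r)\to0$ as $r\to0$. Since $P_0(\Omega_r)=\mathbb E_\lambda[e^{-DF}1_{\Omega_r}]$, we get
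$$\Big|\phi_d+\tfrac1D\ln P_0(\Omega_r)\Big|\le e(r)+o(1).$$

Under $P_0$, the condition on the mean fails with probability at most $2^De^{-(\lambda+2)D}$, by a Chernoff bound. For small $r$ this is negligible compared with $P_0(\Omega_r)$, because $\phi_d\le\lambda$. We may therefore drop that condition. Letting $d\to\infty$ and then $r\to0$, the large deviation principle gives $\phi_d\to\mathcal I(\mu_\lambda)=\phi(\lambda)$. $\square$

## References

[1] S. Kimmel and Y.-K. Liu, "Phase retrieval using unitary 2-designs," *SampTA*, 2017. arXiv:1510.08887.

[2] I. Roth, R. Kueng, S. Kimmel, Y.-K. Liu, D. Gross, J. Eisert and M. Kliesch, "Recovering quantum gates from few average gate fidelities," *Phys. Rev. Lett.* 121, 170502, 2018.

[3] S. Kimmel, M. P. da Silva, C. A. Ryan, B. R. Johnson and T. Ohki, "Robust extraction of tomographic information via randomized benchmarking," *Phys. Rev. X* 4, 011050, 2014.

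[4] D. Gross, F. Krahmer and R. Kueng, "A partial derandomization of PhaseLift using spherical designs," *J. Fourier Anal. Appl.* 21, 2015.

[5] R. Kueng, H. Rauhut and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.* 42, 2017.

[6] G. Huang and S. Li, "Low-rank matrix recovery via heavy-tailed quadratic sampling," arXiv:2607.08671.

[7] Z. Yang, B. Xiao and H. Zhu, "Sharp uniform Fisher information bounds from projective designs," arXiv:2611.17288.

[8] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.* 19, 2019.

[9] A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborová, "Phase retrieval in high dimensions: Statistical and computational phase transitions," *NeurIPS*, 2020.

[10] R. Dudeja, J. Ma and A. Maleki, "Information theoretic limits for phase retrieval with subsampled Haar sensing matrices," *IEEE Trans. Inf. Theory* 66, 2020.

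[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.* 116, 2019.

[12] Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," arXiv:2503.14121.

[13] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. Henri Lebesgue* 4, 2021.

[14] S. G. Bobkov, G. P. Chistyakov and F. Götze, "Normal approximation for weighted sums under a second order correlation condition," *Ann. Probab.* 48, 2020.

[15] R. Latała, "Estimates of moments and tails of Gaussian chaoses," *Ann. Probab.* 34, 2006.

[16] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.* 218, 2008.

[17] E. Brézin and D. J. Gross, "The external field problem in the large N limit of QCD," *Phys. Lett. B* 97, 1980.

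[18] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.* 18, 2013.

[19] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," *Int. Math. Res. Not.*, 2018. arXiv:1606.03557.

[20] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes*, Springer, 2001.

[21] F. Hiai and D. Petz, "Eigenvalue density of the Wishart matrix and large deviations," *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 1, 1998.

[22] R. B. Dozier and J. W. Silverstein, "On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices," *J. Multivariate Anal.* 98, 2007.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
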